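# A Density-Free Proof of the Sliding Window Theorem for w-Event Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Services that publish statistics indefinitely often rely on the sliding window theorem of Kellaris, Papadopoulos, Xiao and Papadias. In its setting, each timestamp is handled by a purely differentially private sub mechanism, which has independent coins and sees only the current database and the earlier outputs. The theorem guarantees $w$-event privacy if the budgets in every window of $w$ timestamps total at most $\epsilon$. We give a short proof of the full statement, in which the output spaces are arbitrary and each budget may depend on the earlier outputs. The proof uses only the definition of differential privacy and averaging over coins. It needs no densities, no simulation theorem, and no induction on the stream length. For fixed budgets it reduces to the standard hybrid argument, so the gain concerns adaptive budgets. We also derive the privacy of the basic Budget Distribution and Budget Absorption schemes.

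## 1. INTRODUCTION

A service that reports road congestion or hospital admissions has no final release. It must keep publishing while protecting the people behind the counts. Differential privacy [2] offers two classical guarantees for such streams [3]: it can hide one event, or everything a user ever does. Kellaris et al. [8] introduced an intermediate guarantee, *$w$-event privacy*, which hides a user's activity within any $w$ consecutive timestamps.

Their main theorem [8, Theorem 3] reduces this guarantee to bookkeeping: it suffices that no window spends more than $\epsilon$. They prove it for fixed budgets by multiplying probabilities of individual outputs, and remark that it survives when sub mechanisms see past outputs and budgets. Their schemes need this stronger form, since they release real numbers and choose their budgets as they run.

**The problem.** The stronger form is known to hold, as it follows from composition with adaptively chosen budgets [11, 6]. However, the proofs we know first convert the definition of privacy into another tool: a bound on densities, a simulation by randomized response, or an inequality for expectations that feeds an induction. We seek a proof that uses the definition as it stands.

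**Contributions.** We prove the theorem for sub mechanisms with independent coins, arbitrary output spaces, and pure privacy budgets determined by the earlier outputs. We move between two neighboring streams one database at a time, and *discount* the event of interest by the budget spent up to the switching point. Each move then requires the definition of privacy for a single set. Hybrid streams and exponential discounts are both established ideas (Section 2.2), and our contribution is only their combination. We then give complete privacy proofs for the basic Budget Distribution (BD) and Budget Absorption (BA) schemes [8, Theorems 4 and 5], and compare our argument with the earlier ones.

## 2. BACKGROUND

Section 2.1 fixes the basic notions, and Section 2.2 reviews earlier work on composition.

### 2.1 Differential Privacy

Two databases are *neighboring* if one results from the other by inserting a row. A *mechanism* computes its output from its input and its random *coins*. All sets and maps below are measurable, and sequences carry the product $\sigma$-algebra.

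DEFINITION 1. [2] *A mechanism $\mathcal M$ is **$\epsilon$-differentially private**, for $\epsilon\ge 0$, if all neighboring $D,D'$ and all sets $A$ of outputs satisfy*

$$\Pr[\mathcal M(D)\in A]\le e^{\epsilon}\Pr[\mathcal M(D')\in A].$$

The inequality also holds trivially when $D=D'$. We call $\epsilon$ the *budget* of $\mathcal M$.

The next fact is needed only for BD and BA. Let $Lap(\lambda)$ denote noise with density proportional to $e^{-|z|/\lambda}$.

LEMMA 1. [2] *Let $f$ be a vector-valued query with $\|f(D)-f(D')\|_1\le\Delta$ for all neighboring $D,D'$. Adding independent $Lap(\lambda)$ noise to each coordinate of $f(D)$ is $(\Delta/\lambda)$-differentially private.*

PROOF. The output density at $z$ is a constant times $e^{-\|z-f(D)\|_1/\lambda}$. By the triangle inequality, replacing $D$ with $D'$ changes it by a factor of at most $e^{\Delta/\lambda}$. Integrate over $A$. □

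### 2.2 Composition

Fixed budgets add up when mechanisms are composed [2, 9]. Guerra-Balboa et al. [5] establish this for general neighboring relations. Vadhan and Wang [12, Theorem 3.3] prove it for interactive mechanisms by a *hybrid argument*, which changes the input of one mechanism at a time, as in the usual proof of group privacy. Their proof is the closest to ours.

Rogers et al. [11] show that budgets still add up when they are chosen adaptively. Hartmann et al. [6] extend this to costs that depend on the output, by induction on the number of rounds. Regehr et al. [10] develop a general theory based on the remaining budget. Feldman and Zrnic [4] and Whitehouse et al. [13] analyze adaptive budgets through supermartingales, in which a power of the likelihood ratio is discounted by an exponential of the accumulated cost. We borrow this discount, but attach it to the indicator of an event.

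## 3. PROBLEM DEFINITION

We describe the model, state the theorem, and outline the proofs that serve as our benchmarks.

**Setting and privacy goal.** A *stream* is a sequence $S=(D_1,D_2,\ldots)$ of databases. Its length $t$ may be finite, as for the prefixes in [8], or infinite. For a positive integer $w$, a *window* is a set of at most $w$ consecutive timestamps.

DEFINITION 2. [8] *Streams $S,S'$ of equal length are **$w$-neighboring** if $D_i=D'_i$ outside some window, and $D_i,D'_i$ are equal or neighboring inside it. A mechanism $\mathcal M$ satisfies **$w$-event privacy** with budget $\epsilon$ if all such pairs and all sets $O$ of outputs satisfy*

$$\Pr[\mathcal M(S)\in O]\le e^{\epsilon}\Pr[\mathcal M(S')\in O].$$

**The sliding window theorem.** We consider mechanisms that produce a *transcript* $\mathcal M(S)=(\mathbf o_1,\mathbf o_2,\ldots)$ by the rule

$$\mathbf o_i=\mathcal M_i(D_i,h_i;r_i),\qquad h_i=(\mathbf o_1,\ldots,\mathbf o_{i-1}),\tag{1}$$

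where the coins $r_1,r_2,\ldots$ are independent. We call $h_i$ the *history* at timestamp $i$.

THEOREM 1. *Let $\mathcal M$ have the form (1). Suppose that, for every $i$ and every history $h$, the sub mechanism $\mathcal M_i(\cdot,h)$ is $\epsilon_i(h)$-differentially private. Suppose also that, on every stream and with probability 1,*

$$\sum_{k\in W}\epsilon_k(h_k)\le\epsilon\quad\text{for every window }W.\tag{2}$$

*Then $\mathcal M$ satisfies $w$-event privacy with budget $\epsilon$.*

We abbreviate $\epsilon_k(h_k)$ to $\epsilon_k$. Theorem 3 of [8] is the case where neither $\mathcal M_i$ nor $\epsilon_i$ depends on the history. The remark following that theorem is covered too, because the history determines all earlier outputs and budgets.

**Benchmark proofs.** We specialize four known arguments to Theorem 1, discarding whatever they need only for more general results.

*Ratio* [8, 9] factors the probability of a transcript, compares the factors under $S$ and $S'$, and sums over $O$. This works for countable output spaces. With continuous noise, individual transcripts can all have probability zero, so the factors must become densities. For arbitrary sub mechanisms, one must construct these densities, bound them almost everywhere, and choose them jointly measurable in the history and the output.

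*Simulate* [11] represents each sub mechanism as a post-processing of randomized response, using a theorem of Kairouz et al. [7]. It then bounds likelihood ratios for the resulting bits.

*Peel* [6], which builds on [1], removes the first timestamp and applies induction to the mechanism that remains. Since only one window has its budget reduced, the claim must first be restated for that window. The remaining mechanism lands in $O$ with a probability that depends on the first output. Hence, Definition 1 must also be extended from sets to $[0,1]$-valued functions.

*Hybrid* [12] replaces one database at a time and pays a constant factor for each replacement. With adaptive budgets, it must charge each timestamp its largest possible budget, so it does not prove Theorem 1. For BD it gives $\epsilon/2+w\epsilon/4$ instead of $\epsilon$.

## 4. PROPOSED PROOFS

Section 4.1 explains the idea, and Section 4.2 proves Theorem 1. Sections 4.3 to 4.5 apply it to BD and BA.

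### 4.1 Main Idea

Hybrid fails because the worst cases of different timestamps may occur in different runs. We therefore keep the factors $e^{-\epsilon_k}$ inside the expectation, so that each run pays for its own budgets.

When we switch the database at timestamp $j$, we keep only the factors with $k\le j$. These are settled before $\mathcal M_j$ tosses its coins. Once all other coins are fixed, the discount is a constant, and the rest of the run merely determines a set of values for $\mathbf o_j$. Definition 1 applies directly to that set.

### 4.2 The Sliding Window Theorem

PROOF OF THEOREM 1. Fix a set $O$ and $w$-neighboring streams $S,S'$ that agree outside the window $\{a+1,\ldots,b\}$. For $a\le j\le b$, define

$$H_j=(D_1,\ldots,D_j,D'_{j+1},D'_{j+2},\ldots),\qquad p_j=\mathbb E\left[e^{-(\epsilon_{a+1}+\cdots+\epsilon_j)}\,\mathbf 1\{\mathcal M(H_j)\in O\}\right],$$

where the budgets are those of the run on $H_j$. Note that $H_a=S'$ and $H_b=S$.

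Let $a<j\le b$, and fix all coins except $r_j$. The streams $H_j$ and $H_{j-1}$ agree except at timestamp $j$. Hence, both runs reach $j$ with the same history $h$, which determines $\epsilon_{a+1},\ldots,\epsilon_j$, and both complete the transcript from $\mathbf o_j$ by the same map. Let $A$ be the preimage of $O$ under this map. By Definition 1,

$$e^{-\epsilon_j}\Pr_{r_j}[\mathcal M_j(D_j,h;r_j)\in A]\le\Pr_{r_j}[\mathcal M_j(D'_j,h;r_j)\in A].$$

Multiplying by $e^{-(\epsilon_{a+1}+\cdots+\epsilon_{j-1})}$ and averaging over the fixed coins, which are independent of $r_j$, gives $p_j\le p_{j-1}$. Together with (2), this yields

$$e^{-\epsilon}\Pr[\mathcal M(S)\in O]\le p_b\le\cdots\le p_a=\Pr[\mathcal M(S')\in O].\qquad\square$$

### 4.3 The Common Part of BD and BA

In these schemes, a database has $d$ binary columns and at most one 1 per row. The vector $\mathbf Q(D)$ of column counts therefore changes by at most 1 in $L_1$ norm between neighbors. Let $\epsilon>0$ and $u=\epsilon/(2w)$. At timestamp $i$, both schemes take two steps with fresh noise.

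1. **Compare.** Compute $x_i=\frac1d\|\mathbf y-\mathbf Q(D_i)\|_1+Lap(1/(du))$. Here $\mathbf y$ is the latest published vector, or a fixed public vector if there is none.
2. **Publish or skip.** Compute an *offer* $\beta_i$ from the earlier *publication budgets* $\epsilon_{1,2},\ldots,\epsilon_{i-1,2}$. If $\beta_ix_i>1$, set $\epsilon_{i,2}=\beta_i$ and publish $\mathbf Q(D_i)$ with $Lap(1/\beta_i)$ noise in each coordinate. Otherwise, set $\epsilon_{i,2}=0$ and output *null*.

The schemes differ only in their offers. Since $\epsilon_{i,2}$ is decided midway through timestamp $i$, we treat the two steps as separate timestamps when applying Theorem 1.

LEMMA 2. *Suppose that, for all values of $x_1,x_2,\ldots$, the offers are nonnegative and the publication budgets in every window total at most $\epsilon/2$. Then the scheme satisfies $w$-event privacy with budget $\epsilon$.*

PROOF. Let $\mathcal N$ be the stream mechanism that performs Step 1 and outputs $x_i$ at position $2i-1$, and performs Step 2 at position $2i$. Each step reads the database at its own position.

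The history at position $2i-1$ determines $\mathbf y$. By the triangle inequality and Lemma 1 with $\Delta=1/d$, this position has budget $u$. The history at position $2i$ contains $x_1,\ldots,x_i$, and so determines $\epsilon_{i,2}$. This position has budget $\epsilon_{i,2}$, either by Lemma 1 or because its output is constant.

Any $2w$ or fewer consecutive positions thus spend at most $wu+\epsilon/2=\epsilon$. By Theorem 1, $\mathcal N$ satisfies $2w$-event privacy. Replacing each stream by $(D_1,D_1,D_2,D_2,\ldots)$ turns $w$-neighbors into $2w$-neighbors. On the doubled stream, the even positions of $\mathcal N$ form the transcript of the scheme. Every event about that transcript is therefore an event about the output of $\mathcal N$, and the claim follows. □

### 4.4 Budget Distribution (BD)

BD offers half of the publication budget left in the current window. Taking $\epsilon_{k,2}=0$ for $k\le0$, it sets

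$$\beta_i=\rho_i/2,\qquad \rho_i=\epsilon/2-\sum_{k=i-w+1}^{i-1}\epsilon_{k,2}.$$

For example, if $w=3$ and the first four timestamps all publish, they spend $\epsilon/4$, $\epsilon/8$, $\epsilon/16$ and $5\epsilon/32$. The proof below carries out the induction that [8] indicates but omits.

THEOREM 2. BD *satisfies $w$-event privacy with budget $\epsilon$.*

PROOF. Suppose that $\rho_1,\ldots,\rho_i>0$, which is true for $i=1$. Then $0\le\epsilon_{k,2}\le\rho_k/2$ for all $k\le i$, so

$$\sum_{k=i-w+1}^{i}\epsilon_{k,2}=\epsilon/2-\rho_i+\epsilon_{i,2}<\epsilon/2.$$

The sum subtracted in $\rho_{i+1}$ is part of this sum, and hence $\rho_{i+1}>0$. By induction, all offers are positive and the displayed bound holds for every $i$. Apply Lemma 2. □

### 4.5 Budget Absorption (BA)

BA spends whole units of $u$, so we write $\epsilon_{i,2}=n_iu$. A publication of $n$ units silences the next $n-1$ timestamps. After these, the offer grows by one unit per timestamp, up to $w$ units. Thus, if $l$ is the last publication before $i$, then

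$$\beta_i=u\cdot\min\{w,\ \max\{0,\ i-l-n_l+1\}\}.$$

If there is no earlier publication, we take $\beta_i=u\cdot\min\{w,i\}$. For example, if $w=3$ and timestamp 2 spends two units, the following offers are $0,u,2u,3u,3u,\ldots$ until one is used.

The proof in [8] spreads each budget over absorbed and nullified timestamps. A telescoping sum suffices.

THEOREM 3. BA *satisfies $w$-event privacy with budget $\epsilon$.*

PROOF. The offers are nonnegative, and each publication spends between 1 and $w$ units. By the offer rule, consecutive publications $l<i$ satisfy $n_l+n_i\le i-l+1$, and hence also $n_i\le i-l$.

Let $i_1<\cdots<i_m$ be the publications in a window. If $m\le1$, they spend at most $w$ units. Otherwise,

$$(n_{i_1}+n_{i_2})+\sum_{s=3}^m n_{i_s}\le(i_2-i_1+1)+\sum_{s=3}^m(i_s-i_{s-1})=i_m-i_1+1\le w.$$

Since $wu=\epsilon/2$, Lemma 2 applies. □

## 5. EVALUATION

Every benchmark is short once its tools are granted, so we compare what a complete proof of Theorem 1 must supply. The table lists the ingredients beyond Definition 1, averaging, and chaining inequalities.

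| Proof | Adaptive budgets | Further ingredients |
|---|---|---|
| Ratio [8, 9] | Yes | Jointly measurable densities, almost-everywhere bounds, product formula |
| Simulate [11] | Yes | Simulation theorem of [7], followed by Ratio |
| Peel [6] | Yes | Restated claim, induction over residual mechanisms, privacy inequality for functions |
| Hybrid [12] | No | None |
| Section 4.2 | Yes | None |

Our proof has the prerequisites of Hybrid and reaches the full statement. It runs the given mechanism on at most $w+1$ streams and never describes the distribution of a transcript. The stream length plays no role, so events about an entire infinite transcript need no limiting argument.

The comparison has limits. For fixed budgets, our proof is Hybrid, and we claim nothing new. For countable outputs, Ratio is about as short as our proof. The results of [6, 11] also cover approximate differential privacy, which is outside Theorem 1 and which we do not treat. Finally, we do not revisit the utility bounds, optimizations or pan-private variants in [8].

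## 6. CONCLUSION

We proved the sliding window theorem for purely differentially private sub mechanisms with independent coins, arbitrary output spaces, and budgets determined by earlier outputs. The proof shows that one discounted probability is monotone along a chain of hybrid streams, applying the definition of privacy at each step. The privacy of the basic BD and BA schemes then follows by splitting each timestamp in two and checking one inequality on their budgets.

## 7. REFERENCES

[1] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[3] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[4] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021. arXiv:2008.11193.

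[5] P. Guerra-Balboa, À. Miranda-Pascual, J. Parra-Arnau, and T. Strufe. Composition in differential privacy for general granularity notions. In *CSF*, 2024. arXiv:2308.14649.

[6] V. Hartmann, V. Bindschaedler, A. Bentkamp, and R. West. Privacy accounting εconomics: Improving differential privacy composition via a posteriori bounds. arXiv:2205.03470, 2022.

[7] P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. In *ICML*, 2015. arXiv:1311.0776.

[8] G. Kellaris, S. Papadopoulos, X. Xiao, and D. Papadias. Differentially private event sequences over infinite streams. *PVLDB*, 7(12):1155–1166, 2014.

[9] F. McSherry. Privacy integrated queries: An extensible platform for privacy-preserving data analysis. In *SIGMOD*, 2009.

[10] M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, and M. Lécuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.

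[11] R. Rogers, A. Roth, J. Ullman, and S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. In *NIPS*, 2016. arXiv:1605.08294.

[12] S. Vadhan and T. Wang. Concurrent composition of differential privacy. In *TCC*, 2021. arXiv:2105.14427.

[13] J. Whitehouse, A. Ramdas, R. Rogers, and Z. S. Wu. Fully adaptive composition in differential privacy. In *ICML*, 2023. arXiv:2203.05481.
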